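\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumerate,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nc}{\newcommand}
\nc{\tr}{\operatorname{Tr}}
\nc{\rank}{\operatorname{rank}}
\nc{\re}{\operatorname{Re}}
\nc{\id}{\operatorname{id}}
\nc{\ket}[1]{|#1\rangle}
\nc{\bra}[1]{\langle#1|}
\nc{\braket}[2]{\langle#1|#2\rangle}
\nc{\proj}[1]{|#1\rangle\!\langle#1|}
\nc{\1}{\mathbbm{1}}
\nc{\ox}{\otimes}
\nc{\eps}{\varepsilon}
\nc{\EE}{\mathbb{E}}
\nc{\cC}{\mathcal{C}} \nc{\cD}{\mathcal{D}} \nc{\cM}{\mathcal{M}}
\nc{\cN}{\mathcal{N}} \nc{\cS}{\mathcal{S}}
\nc{\Ps}{P^{\rm sim}} \nc{\Es}{E^{\rm sim}} \nc{\Eu}{\overline{E}^{\rm sim}}
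\nc{\Rc}{R_{\rm critical}}

\begin{document}
\title{A Short Proof of the Li--Yao Bounds on the Error Exponent of Quantum Channel Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Yao bounded the error exponent of entanglement-assisted simulation of a finite-dimensional quantum channel, in purified distance, by two transforms of the channel's sandwiched R\'enyi information. The two bounds agree up to a critical communication rate. We give a short proof of this theorem that uses only textbook results. The achievability part follows from one measurement, Bessel's inequality and H\"older's inequality, and it holds at every blocklength with the prefactor $\sqrt2$. The converse part follows from a pigeonhole argument on a purification and the separation of two convex sets in the plane. No de Finetti reduction, pinching, smooth entropy or large-deviation theorem is needed. The lower bound on the exponent is proved at every rate. The upper bound, and hence the exact formula, is proved except at the single rate equal to the channel's max-information, where we show that the original statement can fail.
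\end{abstract}

\begin{IEEEkeywords}
quantum channel simulation, reliability function, sandwiched R\'enyi information, convex splitting, purified distance
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Two parties who share entanglement can reproduce the action of a noisy quantum channel $\cN_{A\to B}$ by sending classical bits. By the Quantum Reverse Shannon Theorem~\cite{BDHSW,BCR}, the least rate at which the error can be made to vanish is the mutual information $I(\cN)$ of the channel. Above this rate the error decays exponentially in the blocklength, and the best exponent at rate $r$ is called the reliability function $\Es(\cN,r)$.

For finite-dimensional channels, with the error measured in purified distance, Li and Yao~\cite{LY} obtained the bounds
\begin{equation}\label{eq:intro}
\frac12\max_{0\le s\le1}s\big(r-I_{1+s}(\cN)\big)\ \le\ \Es(\cN,r)\ \le\ \frac12\sup_{s\ge0}s\big(r-I_{1+s}(\cN)\big),
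\end{equation}
where $I_{1+s}(\cN)$ is the sandwiched R\'enyi information of the channel. The two sides are equal up to a critical rate. The upper bound needs the proviso $r\ne I_{\max}(\cN):=\sup_{s>0}I_{1+s}(\cN)$, which is not stated in~\cite{LY}; see Example~\ref{ex:endpoint}.

Both halves of the original proof rest on substantial earlier work. The lower bound combines a decoupling estimate from~\cite{LYdec} with symmetrization, a de Finetti reduction, a count of eigenvalues and the additivity theorem of~\cite{GW}. The upper bound imports the exact exponent for smoothing the max-information~\cite{LYdec}, which builds on pinching and large-deviation theory~\cite{LYH,HT}. It then passes from states to channels by proving concavity and continuity of the R\'enyi information in the input.

Later work has shortened the first half. Cao, Jain and Tomamichel~\cite{CJT} replaced the de Finetti reduction by a minimax argument; see also~\cite{Gour}. Dimension-free R\'enyi bounds for the convex split lemma~\cite{ADJ} have been obtained from complex interpolation~\cite{CG}, from a trace inequality for the logarithm~\cite{LQZ}, and from the joint convexity of a Bregman divergence~\cite{chi2}. These advances can remove the polynomial prefactor of~\cite{LY}, but each brings its own operator-theoretic input. They do not touch the second half, for which we know of no other proof.

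In this paper we prove the lower bound in~\eqref{eq:intro} for all $r\geq 0$ and the upper bound for all $r\ne I_{\max}(\cN)$. The argument starts from five standard facts, listed in Section~\ref{subsec:facts}, and has two main steps.
\begin{enumerate}
\item \emph{Achievability.} We measure the two states of the convex split lemma in a basis that preserves their fidelity. The triangular discrimination $\Delta$ of the outcomes dominates the squared error. Bessel's and H\"older's inequalities bound $\Delta$ by a multiple of $\Delta^{s/(1+s)}$, and we solve for $\Delta$.
\item \emph{Converse.} We test a simulation against a single vector on the reference, output and environment. Each such test gives a point in the plane, and tensor products make the closure of the set of these points convex. By the pigeonhole principle, its support function is $sI_{1+s}(\cN)$. The upper bound is then the existence of a separating line.
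\end{enumerate}

Several ingredients are borrowed. The protocol is the convex split protocol of~\cite{ADJ}, versions of which are used for channel simulation in~\cite{BC,LLL}. We make it independent of the input by the minimax argument of~\cite{KSW}, in the spirit of~\cite{CJT}. The Bessel step is Hoeffding's projection~\cite{Hoeffding}; Wilde~\cite[Lemma 3.2]{Wilde} applies it to convex splitting in trace distance, and this is the closest precedent for Lemma~\ref{lem:split}. The H\"older step appears in the work of Regula and Tomamichel on privacy amplification~\cite{RT}. In the converse, Berta and Cheng~\cite{BC} also compare simulation with a test and work with the three marginals of a purification, there for second-order asymptotics. The tilting that we use is the classical one from Cram\'er's theorem. The results of Section~\ref{sec:tensor} are known and are reproved for completeness. What we add is the self-bounding argument for the purified distance, and the converse of Section~\ref{subsec:variational} and Section~\ref{subsec:final}.

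Section~\ref{sec:notation} fixes the notation and the problem. Section~\ref{sec:tensor} expresses the R\'enyi information on a purification and shows that it tensorizes. Section~\ref{sec:main} states the results, and Sections~\ref{sec:achi} and~\ref{sec:conv} prove the achievability and converse parts. Section~\ref{sec:discussion} closes with some remarks.

\section{Notation and Definitions}
\label{sec:notation}

\subsection{Basic Notation}
All systems are finite dimensional, and $\exp$ and $\log$ are to base $2$. We write $\cS(A)$ for the states on $A$ and $\cS_+(A)$ for the positive definite ones. For a unit vector $\ket\psi$, the symbol $\psi$ denotes $\proj\psi$, and subscripts denote marginals. Powers of a positive semidefinite operator are taken on its support. Identity operators and identity channels are often suppressed.

The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the purified distance is $P=\sqrt{1-F^2}$. For channels, $P(\cM,\cN)$ is the maximum of $P(\cM(\varphi_{RA}),\cN(\varphi_{RA}))$ over pure inputs $\varphi_{RA}$ with an arbitrary reference $R$. We fix a channel $\cN_{A\to B}$ and an isometry $V:A\to BE$ with $\cN(X)=\tr_E VXV^*$. The environment $E$ may be enlarged when convenient.

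\subsection{Quantum Entropies}
Throughout the paper, a parameter $s>0$ is accompanied by
\[
u:=\frac{s}{1+s}\in(0,1).
\]
For states $\omega,\tau$ such that the support of $\tau$ contains that of $\omega$, the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
\[
D_{1+s}(\omega\|\tau):=\frac1u\log\big\|\tau^{-u/2}\omega\,\tau^{-u/2}\big\|_{1+s},
\]
where $\|\cdot\|_{1+s}$ is the Schatten norm. The sandwiched R\'enyi information of the channel~\cite{GW} is
\[
I_{1+s}(\cN):=\max_{\varphi_{RA}}\ \inf_{\sigma\in\cS_+(B)}D_{1+s}\big(\cN(\varphi_{RA})\,\|\,\varphi_R\ox\sigma\big),
\]
with $\varphi_{RA}$ pure. Allowing singular $\sigma$ gives the same value, as one sees by mixing $\sigma$ with a vanishing amount of $\1_B/|B|$. We put $I_{\max}(\cN):=\sup_{s>0}I_{1+s}(\cN)$, and we read $sI_{1+s}(\cN)$ as $0$ when $s=0$.

\subsection{Reverse Shannon Simulation of Quantum Channels}
\begin{definition}
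A \emph{simulation with $c$ bits} is a channel $\cM_{A\to B}$ of the following form. Alice and Bob share a state $\gamma_{A'B'}$. Alice performs a measurement on $AA'$ with at most $2^c$ outcomes and sends the outcome $x$ to Bob, who applies a channel $\cD_x$ from $B'$ to $B$. The infimum of $P(\cM,\cN)$ over all such $\cM$ is denoted by $\Ps(\cN,c)$.
\end{definition}

\begin{definition}
For $r\ge0$, the \emph{reliability function} is
\[
\Es(\cN,r):=\liminf_{n\to\infty}\frac{-1}{n}\log\Ps(\cN^{\ox n},nr).
\]
We write $\Eu(\cN,r)$ for the corresponding limit superior.
\end{definition}

\subsection{Standard Facts}
\label{subsec:facts}
Apart from elementary inequalities and the separation of convex sets, the proofs use only the following results.
\begin{enumerate}[(F1)]
\item \emph{Uhlmann's theorem}~\cite{Uhlmann,Watrous}. For unit vectors $\ket\chi_{XC}$ and $\ket\psi_{XC'}$, the fidelity $F(\chi_X,\psi_X)$ is the maximum of $\re\bra\psi U\ket\chi$ over contractions $U:C\to C'$. If $C'$ is large enough, every $\omega\in\cS(X)$ has a purification on $XC'$ whose inner product with $\ket\psi$ is $F(\omega,\psi_X)$. The fidelity does not decrease under channels.
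\item \emph{The Fuchs--Caves measurement}~\cite{FC}. For states $\omega$ and $\tau>0$, there is an orthonormal basis $\{\ket x\}$ with $F(\omega,\tau)=\sum_x\sqrt{\bra x\omega\ket x\bra x\tau\ket x}$.
\item \emph{Monotonicity under measurement}~\cite{MDSFT,Beigi}. For states $\omega$ and $\tau>0$, any $s>0$ and any orthonormal basis $\{\ket y\}$, we have $\sum_y\bra y\omega\ket y^{1+s}\bra y\tau\ket y^{-s}\le\exp\{sD_{1+s}(\omega\|\tau)\}$.
\item \emph{Lieb's concavity theorem}~\cite{Lieb,Bhatia}. For any matrix $L$ and $u\in(0,1)$, the function $(\rho,\eta)\mapsto\tr[\eta^uL\rho^{1-u}L^*]$ is jointly concave on positive semidefinite matrices. Also, $t\mapsto t^{-u}$ is operator convex on $(0,\infty)$.
\item \emph{The minimax theorem}~\cite{Sion}. Let $f$ be continuous on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is compact and convex and $\mathcal Y$ is convex. If $f$ is concave in the first variable and convex in the second, then $\max_x\inf_yf=\inf_y\max_xf$.
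\end{enumerate}

\section{Purification and Tensorization}
\label{sec:tensor}
Fix $s>0$. For $\rho\in\cS(A)$, $\sigma\in\cS_+(B)$ and $\eta\in\cS(E)$, define
\[
Z(\rho,\sigma,\eta):=\tr\big[\eta^u\,\Phi_\sigma(\rho^{1-u})\big],\qquad
\Phi_\sigma(X):=\tr_B\big[\sigma^{-u/2}VXV^*\sigma^{-u/2}\big].
\]
If $\varphi_{RA}$ purifies $\rho$ and $\ket\psi_{RBE}=V\ket\varphi$, then the Schmidt decomposition gives $\tr_R[\varphi_R^{-u}\varphi_{RA}]=\rho^{1-u}$. Hence
\begin{equation}\label{eq:Z}
Z(\rho,\sigma,\eta)=\bra\psi\varphi_R^{-u}\ox\sigma^{-u}\ox\eta^u\ket\psi .
\end{equation}
The marginals of the vector $(\varphi_R\ox\sigma)^{-u/2}\ket\psi$ on $RB$ and on $E$ have the same nonzero eigenvalues. Moreover, $\|Y\|_{1+s}=\max_{\eta}\tr[\eta^uY]$ for $Y\ge0$, by the duality of Schatten norms. This gives the formula, familiar from~\cite{MDSFT,Beigi},
\begin{equation}\label{eq:DZ}
\exp\big\{uD_{1+s}(\cN(\varphi_{RA})\|\varphi_R\ox\sigma)\big\}=\max_\eta Z(\rho,\sigma,\eta).
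\end{equation}

The next two lemmas go back to Gupta and Wilde~\cite{GW} and to Devetak, Junge, King and Ruskai~\cite{DJKR}. Working with the complementary map $\Phi_\sigma$ is an idea of Jen\v{c}ov\'a~\cite{Jencova}.

\begin{lemma}\label{lem:minimax}
For every $s>0$,
\[
\exp\{uI_{1+s}(\cN)\}=\max_{\rho,\eta}\inf_\sigma Z(\rho,\sigma,\eta)=\inf_\sigma\max_{\rho,\eta}Z(\rho,\sigma,\eta).
\]
\end{lemma}
\begin{IEEEproof}
By Eq.~\eqref{eq:DZ}, the left side is $\max_\rho\inf_\sigma\max_\eta Z$, which lies between the other two expressions. By (F4) and a Kraus decomposition of $\Phi_\sigma$, the function $Z$ is jointly concave in $(\rho,\eta)$. By (F4) and Eq.~\eqref{eq:Z}, it is convex in $\sigma$. So those two expressions are equal by (F5).
\end{IEEEproof}

\begin{lemma}\label{lem:tensor}
For every $s>0$ and $\eps>0$ there is $\sigma\in\cS_+(B)$ such that, for all $n$ and all pure states $\varphi_{RA^n}$,
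\[
D_{1+s}\big(\cN^{\ox n}(\varphi_{RA^n})\,\|\,\varphi_R\ox\sigma^{\ox n}\big)\le n\big(I_{1+s}(\cN)+\eps\big).
\]
\end{lemma}
\begin{IEEEproof}
For a completely positive map $\Phi$, let
\[
\nu(\Phi):=\max_{\rho,\eta}\tr\big[\eta^u\Phi(\rho^{1-u})\big]=\max_{X\ge0,\,X\neq0}\frac{\|\Phi(X)\|_{1+s}}{\|X\|_{1+s}} .
\]
The second form shows that $\nu$ is submultiplicative under composition.

For $\Phi\ox\id_C$, the objective in the first form is jointly concave by (F4). It is unchanged when $\rho_{AC}$ and $\eta_{EC}$ are conjugated by the same unitary on $C$. Averaging over these unitaries, we may take the two states to be $\rho_A\ox\1_C/|C|$ and $\eta_E\ox\1_C/|C|$. The objective is then $\tr[\eta_E^u\Phi(\rho_A^{1-u})]$. Thus $\nu(\Phi\ox\id_C)\le\nu(\Phi)$. Since $\Phi^{\ox n}$ is a composition of $n$ maps of this form, $\nu(\Phi^{\ox n})\le\nu(\Phi)^n$.

By Lemma~\ref{lem:minimax}, some $\sigma$ has $\frac1u\log\nu(\Phi_\sigma)\le I_{1+s}(\cN)+\eps$. By Eq.~\eqref{eq:DZ} for $\cN^{\ox n}$, the divergence in the statement is at most $\frac1u\log\nu(\Phi_\sigma^{\ox n})$.
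\end{IEEEproof}

\section{Main Results}
\label{sec:main}
We begin with the bound at finite blocklength. It implies the corresponding bound of~\cite{LY}, whose prefactor is $\sqrt{s^{-1}(n+1)^{(1+s)(d+1)^2}}$ with $d=\max\{|A|,|B|\}$.

\begin{theorem}\label{thm:achi}
For every finite-dimensional channel $\cN$ and all $n\ge1$, $r\ge0$ and $s\in(0,1]$,
\[
\Ps(\cN^{\ox n},nr)\le\sqrt2\,\exp\Big\{-\frac{ns}{2}\big(r-I_{1+s}(\cN)\big)\Big\}.
\]
\end{theorem}

The function $s\mapsto sI_{1+s}(\cN)$ is convex, as Proposition~\ref{prop:var} will show. Let $\Rc$ be its right derivative at $s=1$. This is the critical rate of~\cite{LY} whenever the two-sided derivative exists. The main theorem reads as follows.

\begin{theorem}\label{thm:main}
Let $\cN$ be a finite-dimensional channel and $r\ge0$. Then
\begin{equation}\label{eq:lower}
\Es(\cN,r)\ge\frac12\max_{0\le s\le1}s\big(r-I_{1+s}(\cN)\big).
\end{equation}
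If $r\ne I_{\max}(\cN)$, then
\begin{equation}\label{eq:upper}
\Es(\cN,r)\le\Eu(\cN,r)\le\frac12\sup_{s\ge0}s\big(r-I_{1+s}(\cN)\big).
\end{equation}
If $r\ne I_{\max}(\cN)$ and $r\le\Rc$, then
\begin{equation}\label{eq:exact}
\Es(\cN,r)=\Eu(\cN,r)=\frac12\max_{0\le s\le1}s\big(r-I_{1+s}(\cN)\big).
\end{equation}
\end{theorem}

Convexity gives $\Rc\le I_{\max}(\cN)$, so the condition $r\ne I_{\max}(\cN)$ removes at most the right endpoint from the range of Eq.~\eqref{eq:exact}. In~\cite{LY} the theorem is stated without this condition. It cannot be dropped.

\begin{example}\label{ex:endpoint}
Let $\cN$ be the identity channel on a qubit, so that $Z=\tr[\rho^{1-u}\sigma^{-u}]$. We have $Z\le2^{2u}$ when $\sigma=\1/2$, and $Z\ge2^{2u}$ when $\rho=\1/2$. Hence $I_{1+s}(\cN)=2$ for all $s>0$, and $\Rc=I_{\max}(\cN)=2$. At $r=2$ the right sides of Eqs.~\eqref{eq:upper} and~\eqref{eq:exact} vanish. But teleportation simulates $\cN$ exactly with two bits, so $\Es(\cN,2)=\infty$.
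\end{example}

\section{Achievability Bounds}
\label{sec:achi}
We first prove a convex split lemma in purified distance. We then turn it into a protocol that works for all inputs, which gives Theorem~\ref{thm:achi} and Eq.~\eqref{eq:lower}.

\subsection{Convex Splitting in Purified Distance}
For a state $\omega_{RB}$, a state $\sigma\in\cS_+(B)$ and an integer $M\ge1$, consider the following states on $RB_1\cdots B_M$:
\begin{equation}\label{eq:bar}
\bar\omega:=\frac1M\sum_{j=1}^M\omega_{RB_j}\ox\bigotimes_{i\ne j}\sigma_{B_i},\qquad
\bar\tau:=\omega_R\ox\sigma^{\ox M}.
\end{equation}

\begin{lemma}\label{lem:split}
For every $s\in(0,1]$,
\[
P(\bar\omega,\bar\tau)^2\le2^{1-s}M^{-s}\exp\big\{sD_{1+s}(\omega_{RB}\|\omega_R\ox\sigma)\big\}.
\]
\end{lemma}
\begin{IEEEproof}
Restricting $R$, we may assume $\omega_R>0$. Put $\tau=\omega_R\ox\sigma$ and $D=D_{1+s}(\omega\|\tau)$.

Let $\{\ket x\}$ be the basis given by (F2) for $\bar\omega$ and $\bar\tau$, and let $a_x$ and $b_x$ be their diagonal entries. Define the triangular discrimination $\Delta$ and an observable $H$ by
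\[
\Delta:=\sum_x\frac{(a_x-b_x)^2}{a_x+b_x},\qquad H:=\sum_x\frac{a_x-b_x}{a_x+b_x}\proj x .
\]
Then $P(\bar\omega,\bar\tau)^2\le2-2F(\bar\omega,\bar\tau)=\sum_x(\sqrt{a_x}-\sqrt{b_x})^2\le\Delta$, and
\begin{equation}\label{eq:H}
\|H\|_\infty\le1,\qquad\tr[(\bar\omega-\bar\tau)H]=\Delta,\qquad\tr[\bar\tau H^2]\le\Delta .
\end{equation}

Let $\EE_i(X):=\tr_{B_i}[\sigma_{B_i}X]\ox\1_{B_i}$. These maps are unital and completely positive, and they commute. For the inner product $\langle X,Y\rangle=\tr[\bar\tau X^*Y]$, taking the partial trace over $B_i$ first shows that $\langle X,\EE_iY\rangle=\langle\EE_iX,\EE_iY\rangle$. So the $\EE_i$ are orthogonal projections. It follows that $(\id-\EE_j)\prod_{i\ne j}\EE_i$, for $j=1,\dots,M$, are mutually orthogonal projections.

Let $H_j$ be the image of $H$ under the $j$th of them. It is Hermitian, it acts only on $RB_j$, and $\|H_j\|_\infty\le2$. We regard it as an operator on $RB$. Since $\omega$ and $\tau$ have the same marginal on $R$,
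\[
\tr[\omega H_j]=\tr\Big[\Big(\omega_{RB_j}\ox\bigotimes_{i\ne j}\sigma_{B_i}\Big)H\Big]-\tr[\bar\tau H].
\]
Thus Eq.~\eqref{eq:H} and Bessel's inequality give
\begin{equation}\label{eq:bessel}
\frac1M\sum_j\tr[\omega H_j]=\Delta,\qquad\sum_j\tr[\tau H_j^2]\le\Delta .
\end{equation}

Next, let $h_y$ be the eigenvalues of $H_j$, and let $\omega_y$ and $\tau_y$ be the diagonal entries of $\omega$ and $\tau$ in a corresponding eigenbasis. Because $s\le1$, we have $1/u\ge2$, and hence $|h_y|^{1/u}\le2^{1/u-2}h_y^2$. By H\"older's inequality and (F3),
\[
\tr[\omega H_j]\le\Big(\sum_y\omega_y^{1+s}\tau_y^{-s}\Big)^{1-u}\Big(\sum_y\tau_y|h_y|^{1/u}\Big)^{u}
\le2^{uD}\,2^{1-2u}\big(\tr[\tau H_j^2]\big)^u .
\]
We average over $j$, using Eq.~\eqref{eq:bessel} and the concavity of $t\mapsto t^u$, and obtain
\[
\Delta\le2^{1-2u}\Big(\frac{2^D\Delta}{M}\Big)^u .
\]
Since $\frac{u}{1-u}=s$ and $\frac{1-2u}{1-u}=1-s$, this rearranges to $\Delta\le2^{1-s}(2^D/M)^s$.
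\end{IEEEproof}

\subsection{The Protocol and Proof of Eq.~(\ref{eq:lower})}
\begin{lemma}\label{lem:protocol}
Fix $\sigma\in\cS_+(B)$ and an integer $M\ge1$. Then
\[
\Ps(\cN,\log M)\le\max_{\varphi_{RA}}P(\bar\omega,\bar\tau),
\]
where $\varphi_{RA}$ is pure and $\bar\omega,\bar\tau$ are formed from $\omega=\cN(\varphi_{RA})$ as in Eq.~\eqref{eq:bar}.
\end{lemma}
\begin{IEEEproof}
Enlarge $E$ so that $\sigma$ has a purification $\ket\sigma_{BE}$. Define two isometries on $A$ by
\[
W_0\ket v=\ket v_A\ox\bigotimes_{i=1}^M\ket\sigma_{B_iE_i},\qquad
W_1\ket v=\frac1{\sqrt M}\sum_{j=1}^M\ket j_J\ox(V\ket v)_{B_jE_j}\ox\bigotimes_{i\ne j}\ket\sigma_{B_iE_i}.
\]
The vectors $W_0\ket\varphi$ and $W_1\ket\varphi$ purify $\bar\tau$ and $\bar\omega$. For a contraction $U:AE^M\to JE^M$ and a state $\rho\in\cS(A)$, let $f(U,\rho)=\re\tr[\rho\,W_1^*UW_0]$. By (F1), $\max_Uf(U,\varphi_A)=F(\bar\omega,\bar\tau)$. The function $f$ is affine in each variable. So (F5) gives a single contraction $U$ such that
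\[
\re\bra\varphi W_1^*UW_0\ket\varphi\ge F_0:=\min_{\varphi'}F(\bar\omega',\bar\tau')\qquad\text{for all pure }\varphi_{RA},
\]
where $\bar\omega',\bar\tau'$ are formed from $\cN(\varphi')$.

The parties share $\ket\sigma^{\ox M}$, with Alice holding $E^M$ and Bob holding $B^M$. Alice applies a channel from $AE^M$ to $JE^M$ that has $U$ as one of its Kraus operators. She measures $J$ and sends the outcome $j$, and Bob outputs $B_j$.

Just before the measurement, the global state dominates $UW_0\varphi W_0^*U^*$. Its fidelity with $W_1\ket\varphi$ is therefore at least $F_0$. The remaining steps form a channel that maps $W_1\ket\varphi$ to $\cN(\varphi)$. By (F1), the output has fidelity at least $F_0$ with $\cN(\varphi)$, for every $\varphi$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:achi} and Eq.~\eqref{eq:lower}]
Let $\eps>0$ and take $\sigma$ from Lemma~\ref{lem:tensor}. Apply Lemmas~\ref{lem:protocol} and~\ref{lem:split} to $\cN^{\ox n}$ and $\sigma^{\ox n}$, with $M=\lfloor2^{nr}\rfloor\ge2^{nr-1}$. This yields
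\[
\Ps(\cN^{\ox n},nr)^2\le2\exp\big\{-ns\big(r-I_{1+s}(\cN)-\eps\big)\big\}.
\]
Letting $\eps\to0$ proves Theorem~\ref{thm:achi}. Hence $\Es(\cN,r)\ge\frac s2(r-I_{1+s}(\cN))$ for $s\in(0,1]$. The case $s=0$ is trivial, and Eq.~\eqref{eq:lower} follows.
\end{IEEEproof}

\section{Converse Bounds}
\label{sec:conv}
The converse is organized around one definition.

\begin{definition}
A \emph{witness of length $m$} is a pair of unit vectors $\ket\varphi_{RA^m}$ and $\ket\theta_{RB^mE^m}$, with any reference $R$, such that
\[
p:=\big|\bra\theta V^{\ox m}\ket\varphi\big|^2>0 .
\]
To it we also attach the number
\[
q:=\rank(\theta_{E^m})\cdot\big\|\tr_R[\varphi_R\,\theta_{RB^m}]\big\|_\infty
=\rank(\theta_{E^m})\cdot\max_{\xi\in\cS(B^m)}\tr\big[\theta_{RB^m}(\varphi_R\ox\xi)\big].
\]
We let $\cC\subset\mathbb R^2$ be the set of the points
\[
(\iota,\delta):=\Big(\frac1m\log\frac pq,\ \frac1m\log\frac1p\Big)
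\]
obtained from all witnesses of all lengths.
\end{definition}

Here $q>0$, since $q=0$ would make $\varphi_R$ and $\theta_R$ orthogonal and force $p=0$. Clearly $\delta\ge0$. The operator norm in $q$ is the one in the converse of Matthews and Wehner~\cite{MW} for channel coding.

Both $p$ and $q$ are multiplicative under tensor products of witnesses. Given witnesses of lengths $m$ and $m'$, the product of $m'$ copies of the first and $m$ copies of the second therefore gives the midpoint of their two points. Hence \emph{the closure of $\cC$ is convex}.

\subsection{One-Shot Converse Bound}
\begin{lemma}\label{lem:oneshot}
For every witness of length $m$ and every $c\ge0$,
\[
\Ps(\cN^{\ox m},c)\ge\sqrt p-\sqrt{2^cq}.
\]
\end{lemma}
\begin{IEEEproof}
We may take $m=1$, since the channel is arbitrary. Let $\cM$ be a simulation with $c$ bits. We first recall a standard operator inequality~\cite{DW,LY}. Let $\gamma^x_{RB'}$ be the unnormalized state of $RB'$ when the input is $\varphi$ and Alice obtains $x$. These operators sum to $\varphi_R\ox\gamma_{B'}$, so each is at most $\varphi_R\ox\gamma_{B'}$. With $\xi$ the average of the states $\cD_x(\gamma_{B'})$, we get
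\begin{equation}\label{eq:dom}
\cM(\varphi)=\sum_x\cD_x(\gamma^x)\le2^c\varphi_R\ox\xi .
\end{equation}

Enlarging $E$ changes neither $p$ nor $q$. So by (F1) we may choose a purification $\ket\chi_{RBE}$ of $\cM(\varphi)$ whose inner product with $V\ket\varphi$ is $F(\cM(\varphi),\cN(\varphi))$. The component of $V\ket\varphi$ orthogonal to $\ket\chi$ has norm at most $P(\cM,\cN)$. Thus
\[
\sqrt p\le|\braket\theta\chi|+P(\cM,\cN).
\]

Write $\ket\theta=\sum_i\ket{\theta_i}\ket i_E$ and $\ket\chi=\sum_i\ket{\chi_i}\ket i_E$ in an eigenbasis of $\theta_E$. Only $k=\rank\theta_E$ of the vectors $\ket{\theta_i}$ are nonzero. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:dom},
\[
|\braket\theta\chi|^2\le k\sum_{i,j}|\braket{\theta_i}{\chi_j}|^2=k\tr[\theta_{RB}\,\cM(\varphi)]\le2^cq .
\]
The last two displays prove the lemma.
\end{IEEEproof}

\subsection{A Variational Formula for the R\'enyi Information}
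\label{subsec:variational}
\begin{proposition}\label{prop:var}
For every $s\ge0$,
\[
sI_{1+s}(\cN)=\sup_{(\iota,\delta)\in\cC}(s\iota-\delta).
\]
In particular, $s\mapsto sI_{1+s}(\cN)$ is convex and lower semicontinuous on $[0,\infty)$.
\end{proposition}
\begin{IEEEproof}
For $s=0$, use $\delta\ge0$ and the witness with $\ket\theta=V\ket\varphi$. Now let $s>0$, and note that
\[
s\iota-\delta=\frac1m\log\big(p^{1+s}q^{-s}\big).
\]

\emph{The supremum is at least $sI_{1+s}(\cN)$.} Let $(\rho,\eta)$ attain the maximum of $\inf_\sigma Z$ in Lemma~\ref{lem:minimax}. Let $\varphi_{RA}$ purify $\rho$ with $|R|=|A|$, and put $\ket\psi=V\ket\varphi$. Let $K$ be the marginal on $B$ of the vector $(\varphi_R^{-u/2}\ox\eta^{u/2})\ket\psi$. By Eq.~\eqref{eq:Z},
\begin{equation}\label{eq:K}
\tr[K\sigma'^{-u}]\ge\exp\{uI_{1+s}(\cN)\}\qquad\text{for all }\sigma'\in\cS_+(B).
\end{equation}
In particular $K\ne0$. Let $\sigma$ be the state proportional to $K^{1/(1+u)}$, and define
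\[
X:=\varphi_R^{-1}\ox\sigma^{-1}\ox\eta,\qquad z:=\bra\psi X^u\ket\psi=\tr[K\sigma^{-u}],\qquad\ket\phi:=z^{-1/2}X^{u/2}\ket\psi .
\]
Taking $\sigma'=(1-t)\sigma+t\1/|B|$ in Eq.~\eqref{eq:K} and letting $t\to0$ shows that $z\ge\exp\{uI_{1+s}(\cN)\}$. The vector $\ket\phi$ has norm one and lies in the support of $\varphi_R\ox\sigma\ox\eta$. Its marginal $\phi_B$ is proportional to $\sigma^{-u/2}K\sigma^{-u/2}$, and hence to $K^{1/(1+u)}$. Therefore
\begin{equation}\label{eq:fixed}
\phi_B=\sigma .
\end{equation}

The operators $\varphi_R^{\ox m}$, $\sigma^{\ox m}$ and $\eta^{\ox m}$ have at most $(m+1)^\ell$ triples of distinct eigenvalues, where $\ell=|A|+|B|+|E|$. By the pigeonhole principle, they have eigenvalues $a,b,e>0$, respectively, whose spectral projectors satisfy
\[
w:=\big\|\Pi\ket\phi^{\ox m}\big\|^2\ge(m+1)^{-\ell},\qquad\Pi:=\Pi_R\ox\Pi_B\ox\Pi_E .
\]
Consider the witness formed by $\ket\varphi^{\ox m}$ and $\ket\theta:=w^{-1/2}\Pi\ket\phi^{\ox m}$. On the range of $\Pi$, the operator $X^{\ox m}$ is the scalar $x=e/(ab)$. Hence $\Pi\ket\psi^{\ox m}=z^{m/2}x^{-u/2}\sqrt w\,\ket\theta$, and
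\[
p=w\,z^m x^{-u}.
\]
To bound $q$, observe that $\rank\theta_{E^m}\le\tr\Pi_E\le1/e$ and that $\tr_{R^m}[\varphi_R^{\ox m}\theta_{R^mB^m}]=a\,\theta_{B^m}$. Moreover, Eq.~\eqref{eq:fixed} gives $w\,\theta_{B^m}\le\Pi_B\sigma^{\ox m}\Pi_B=b\,\Pi_B$. Thus
\[
q\le\frac{ab}{ew}=\frac1{xw}.
\]
Since $u(1+s)=s$, the powers of $x$ cancel in
\[
p^{1+s}q^{-s}\ge w^{1+2s}z^{(1+s)m}\ge(m+1)^{-\ell(1+2s)}\exp\{msI_{1+s}(\cN)\}.
\]
Letting $m\to\infty$ proves the claim.

\emph{The supremum is at most $sI_{1+s}(\cN)$.} Take any witness of length $m$, and put $\ket\psi=V^{\ox m}\ket\varphi$. Let $\eps>0$, let $\sigma$ be given by Lemma~\ref{lem:tensor}, and let $\eta$ be the maximally mixed state on the support of $\theta_{E^m}$. Set $X=\varphi_R^{-1}\ox(\sigma^{\ox m})^{-1}\ox\eta$. Then $\bra\theta X^{-1}\ket\theta\le q$ by the definition of $q$. Also $\braket\theta\psi=\bra\theta X^{-u/2}X^{u/2}\ket\psi$, because the support projector of $\varphi_R$ fixes $\ket\psi$ and that of $\eta$ fixes $\ket\theta$. The Cauchy--Schwarz and Jensen inequalities, together with Eqs.~\eqref{eq:Z} and~\eqref{eq:DZ} for $\cN^{\ox m}$, give
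\[
p\le\bra\theta X^{-u}\ket\theta\,\bra\psi X^u\ket\psi\le q^u\exp\big\{um\big(I_{1+s}(\cN)+\eps\big)\big\}.
\]
Raise this to the power $1+s$ and let $\eps\to0$.
\end{IEEEproof}

\subsection{Proof of Eqs.~(\ref{eq:upper}) and~(\ref{eq:exact})}
\label{subsec:final}
\begin{IEEEproof}[Proof of Eq.~\eqref{eq:upper}]
If $r>I_{\max}(\cN)$, the right side is infinite. So assume $r<I_{\max}(\cN)$.

Let $(\iota,\delta)\in\cC$ come from a witness of length $m$. Tensor $\lfloor n/m\rfloor$ copies of it with fewer than $m$ copies of a fixed witness of length one. This gives a witness of length $n$ with $p=2^{-n\delta+O(1)}$ and $q/p=2^{-n\iota+O(1)}$. By Lemma~\ref{lem:oneshot},
\[
\Ps(\cN^{\ox n},nr)\ge2^{-n\delta/2+O(1)}\big(1-2^{n(r-\iota)/2+O(1)}\big).
\]
Consequently, $\iota>r$ implies $2\Eu(\cN,r)\le\delta$.

Fix a real number $t<2\Eu(\cN,r)$. We have just shown that $\cC$ does not meet the open quadrant $\{(\iota,\delta):\iota>r,\ \delta<t\}$. Neither does its closure, which is convex. A line therefore separates $\cC$ from the quadrant. That is, there are $\lambda,\mu\ge0$, not both zero, such that
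\[
\lambda\iota-\mu\delta\le\lambda r-\mu t\qquad\text{for all }(\iota,\delta)\in\cC .
\]
If $\mu=0$, then $\iota\le r$ on $\cC$. As $\delta\ge0$, Proposition~\ref{prop:var} would then give $I_{1+s}(\cN)\le r$ for all $s>0$, contrary to $r<I_{\max}(\cN)$. So $\mu>0$. With $s=\lambda/\mu$, Proposition~\ref{prop:var} gives $sI_{1+s}(\cN)\le sr-t$, that is,
\[
t\le s\big(r-I_{1+s}(\cN)\big).
\]
Since $t<2\Eu(\cN,r)$ was arbitrary, Eq.~\eqref{eq:upper} follows.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Eq.~\eqref{eq:exact}]
Let $g(s)=sI_{1+s}(\cN)$ and $r\le\Rc$. By convexity, $g(s)\ge g(1)+(s-1)r$ for all $s\ge1$. Hence $sr-g(s)\le r-g(1)$ for these $s$, and the supremum in Eq.~\eqref{eq:upper} may be restricted to $[0,1]$. It is attained there because $g$ is lower semicontinuous. The bounds~\eqref{eq:lower} and~\eqref{eq:upper} thus coincide.
\end{IEEEproof}

\section{Conclusion and Discussion}
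\label{sec:discussion}
We have reproved the theorem of Li and Yao for finite-dimensional channels, with the upper bound and the exact formula corrected at the one rate $r=I_{\max}(\cN)$. The protocol is simple as well. The shared state consists of copies of one pure state $\ket\sigma_{BE}$, Bob only selects one block of his systems, and no shared randomness is used.

The restriction $s\le1$ enters at exactly one place, the inequality $|h_y|^{1/u}\le2^{1/u-2}h_y^2$ in Lemma~\ref{lem:split}. It reflects the fact that Bessel's inequality controls only second moments. For classical-quantum channels, Oufkir, Yao and Berta~\cite{OYB} have shown that the upper bound in~\eqref{eq:intro} is achieved above the critical rate too, and they conjecture the same for all quantum channels. Our argument does not decide this question.

\end{document}
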